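\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\declaretheorem{theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Prob}{Prob}
\newcommand{\bA}{\mathbf{A}}

\begin{document}

\title{Cycle Covariance and the Number of Vertices Needed to\\ Certify Independence Between Binary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The graph correlation between two binary graphs is zero exactly when they are independent on one pair of vertices. This does not imply that their community correlations vanish, or that the whole graphs are independent. We ask how many vertices are needed for these conclusions, in the model where vertices carry i.i.d.\ latent labels and vertex pairs are independent given the labels. We introduce the cycle covariance, a label-free covariance of four-cycle indicators on six vertices, and show that it is a sum of squares. It follows that independence on six vertices forces all community correlations given the latent labels to vanish, whatever the number of communities and even for a continuum of labels. Five vertices do not suffice. If each graph is marginally a stochastic block model with at most $K$ communities and $K\geq 5$, then independence on $K+1$ vertices forces independence of the whole graphs, and $K$ vertices do not suffice. As an application, we obtain a permutation test of independence that needs no labels or embedding, is valid at every sample size, and is consistent against every fixed dependent pair in the model.
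\end{abstract}

\section{Introduction}

Two graphs on a common vertex set can be related through their communities, or through their edges once the communities are accounted for. \citet{SAXV} give a framework that separates these effects. Their community correlation $\rho(k,l)$ is the correlation of the two edge indicators given that the endpoints have labels $k$ and $l$. Its largest absolute value $\rho^{\max}$ is zero exactly when the graphs are conditionally independent. Their graph correlation $\rho$ ignores the labels. It is zero exactly when the two indicators at one vertex pair are independent, a property they call unconditional independence.

One vertex pair reveals little. It can happen that $\rho=0$ while $\rho^{\max}=1$. It can also happen that $\rho=0$ while the communities of one graph determine those of the other. Call two graphs \emph{$m$-independent} if their subgraphs induced on $m$ vertices are independent, so that $\rho=0$ is the case $m=2$. How large must $m$ be before $m$-independence forces all community correlations to vanish? How large must it be before it forces the whole graphs to be independent?

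Questions of this type have a long history for other objects. For two continuous variables, independence of the two rankings of four observations forces independence \citep{Yanagimoto,KP}. For one graph, the densities of the edge and the four-cycle force the Erd\H{o}s--R\'enyi model \citep{CGW}, and the same argument answers our questions when one of the two graphs is Erd\H{o}s--R\'enyi. \citet{LS} showed that every block model is forced by finitely many subgraph densities, and \citet{GKP} showed that subgraphs with $4q^2-q$ vertices suffice for $q\geq2$ blocks. These bounds grow with the number of blocks. The independent coupling of two $K$-block graphs has $K^2$ blocks, so an edge-coloured analogue of the last bound would be of order $K^4$. \citet{CR} study structures that admit only independent couplings with certain others. We know of no earlier work that determines either of our two numbers.

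In statistics, the two sources of dependence have been treated separately. Tests based on graph embeddings target dependence between latent positions or vertex attributes \citep{Lee,WS}. Tests of edge correlation use given or estimated labels, or a smoothness assumption \citep{SAXV,SPT}. \citet{SO} analyse cross-layer motif counts. They restrict their test of edgewise independence to block models, because motif densities of the pointwise product of two graphons do not factorize. This is also the obstacle to our first question: a community covariance involves a product of two unobserved probabilities at the same vertex pair.

In this paper we answer both questions, in the model where vertices carry i.i.d.\ labels and vertex pairs are independent given the labels. The first answer is six, and it does not depend on the number of communities. We define a single covariance of four-cycle indicators, prove that it is always nonnegative, and show that it can vanish only if all community correlations do. An explicit block model shows that independence on five vertices is not enough. The second answer is $K+1$, for graphs that are marginally block models with at most $K\geq5$ communities. It is attained by a pair in which one graph has only two communities.

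We then compute the sample cycle covariance by matrix multiplication. Adding a standard kernel dependence statistic gives a permutation test that is consistent against every fixed dependent pair in the model, whether the dependence lies in the labels or in the edges. The extremal examples are collected in Section~\ref{secEx}, and the proofs are in the appendix. Expanding squares into subgraph densities is a standard device \citep{Razborov,Lovasz}. To our knowledge, the particular identity used here is new.

\section{Defining Graph Dependence}

All graphs are undirected and have no self-loops. We write $[m]=\{1,\ldots,m\}$, and $\odot$ denotes the pointwise product.

\subsection{The Latent Label Model}

Let $(\Omega,\pi)$ be a standard Borel probability space, and let $Y,Y_1,Y_2,\ldots$ be i.i.d.\ labels with law $\pi$. Given the labels, the pairs $(\bA_1(i,j),\bA_2(i,j))\in\{0,1\}^2$, $i<j$, are independent, with
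\begin{align*}
\Prob(\bA_r(i,j)=1\mid \text{labels})&=B_r(Y_i,Y_j),\qquad r=1,2,\\
\Prob(\bA_1(i,j)=\bA_2(i,j)=1\mid \text{labels})&=B_{12}(Y_i,Y_j).
\end{align*}
Here $B_1,B_2,B_{12}$ are symmetric measurable functions on $\Omega^2$. This model is assumed throughout.

When $\Omega=[K]$, it is the correlated stochastic block model. If the graphs have different communities, the label is the pair of community memberships, and in a degree-corrected model it also includes the degree parameters. With $\Omega=[0,1]$, the model covers every jointly exchangeable pair of infinite graphs in which disjoint vertex sets carry independent data \citep{Aldous,Hoover}.

We say that $\bA_r$ is a \emph{block model with at most $K$ communities} if $B_r(y,y')$ depends only on $(\kappa_r(y),\kappa_r(y'))$ for a measurable map $\kappa_r:\Omega\to[K]$. This places no restriction on $\Omega$ or on $B_{12}$.

\subsection{Conditional, Local and Full Independence between Graphs}

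The community covariance of \citet{SAXV} is
\[
\Sigma_{12}(y,y')=B_{12}(y,y')-B_1(y,y')B_2(y,y').
\]
The community correlation divides it by the two conditional standard deviations, and is set to zero if either of them vanishes.

\begin{definition}
The two graphs are \emph{conditionally independent} if $\Sigma_{12}=0$ almost everywhere.
\end{definition}

For finite $\Omega$ with all $\pi_k>0$, this says that $\rho^{\max}=0$. The conditioning is always on the full label of the model, and not on a coarsening of it.

\begin{definition}
The two graphs are \emph{$m$-independent} if their subgraphs induced on $[m]$ are independent. They are \emph{fully independent} if this holds for every $m$.
\end{definition}

The second definition does not involve the labels. For a finite edge set $F$, put $\bA_r[F]=\prod_{ij\in F}\bA_r(i,j)$, and let
\[
t(F,G)=E\big(\bA_1[F]\,\bA_2[G]\big).
\]
The products $\bA_r[F]$ span all functions of an induced subgraph. Hence $m$-independence means that $t(F,G)=t(F,\emptyset)\,t(\emptyset,G)$ for all edge sets $F,G$ on $[m]$.

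\section{Population Covariances}

We use two kinds of covariance. The first controls the edges, and the second measures dependence between the labels.

\subsection*{Cycle Covariance}

Write $ijkl$ for the four-cycle with edges $ij,jk,kl,li$. The \emph{cycle covariance} is
\begin{equation}\label{eqGamma}
\Gamma=\Cov\big(\bA_1[1234],\ \bA_2[1234]+2\,\bA_2[1536]-4\,\bA_2[1256]\big).
\end{equation}
It compares a cycle in the first graph with three cycles in the second: the same cycle, one that shares two opposite vertices, and one that shares an edge. Data on disjoint vertex sets are independent, so
\begin{equation}\label{eqGamma2}
\Gamma=t(1234,1234)+2\,t(1234,1536)-4\,t(1234,1256)+t(1234,5678).
\end{equation}

\subsection*{Profile Covariances}

The connection profiles of a vertex with label $Y$ are the functions $B_1(Y,\cdot)$ and $B_2(Y,\cdot)$. For integers $a,b\geq0$, the \emph{profile covariance} of order $(a,b)$ is
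\[
h_{ab}=\int \Cov\Big(\prod_{i=1}^aB_1(Y,u_i),\ \prod_{j=1}^bB_2(Y,v_j)\Big)^2\,d\pi^{a}(u)\,d\pi^{b}(v).
\]
It is zero if $a=0$ or $b=0$. This is the Hilbert--Schmidt independence criterion of \citet{Gretton} for the two profiles, with polynomial kernels of degrees $a$ and $b$.

\subsection*{Population Properties}

\begin{restatable}{theorem}{thmOne}\label{thm1}
The cycle covariance satisfies $\Gamma\geq0$. Equality holds if and only if the graphs are conditionally independent and $h_{22}=0$. If $\Omega=[K]$ and $\pi_*=\min_k\pi_k>0$, then moreover
\[
\max_{k,l}\sqrt{\pi_k\pi_l}\,|\Sigma_{12}(k,l)|\leq\big(12\,\Gamma/\pi_*^2\big)^{1/4}.
\]
\end{restatable}

Thus community covariances cannot cancel in $\Gamma$, either with each other or with the effect of shared labels. The exponent $1/4$ is optimal (Section~\ref{secTwo}). Since \eqref{eqGamma} involves only six vertices, we obtain the first half of the next theorem.

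\begin{restatable}{theorem}{thmTwo}\label{thm2}
Every $6$-independent pair of graphs is conditionally independent. There is a $5$-independent pair with $112$ communities and $\rho^{\max}>0$.
\end{restatable}

For comparison, suppose that $B_2$ is a constant $p$. The mean of $\bA_1[1234]\prod_{ij\in 1234}(\bA_2(i,j)-p)$ is then the sum of the fourth powers of the eigenvalues of $\Sigma_{12}$, so four vertices suffice. This is the argument of \citet{CGW}. In general the edges cannot be centred without knowing the labels, and Theorem~\ref{thm2} shows that this costs exactly two more vertices.

The same bound holds for weighted graphs and for any number of graphs.

\begin{restatable}{corollary}{corOne}\label{cor1}
Let $\bA_1,\ldots,\bA_d$ have real edge weights. Assume that, given the labels, the vectors $(\bA_r(i,j))_{r\leq d}$, $i<j$, are independent, with a law that depends measurably and symmetrically on $(Y_i,Y_j)$. If the $d$ subgraphs induced on $[6]$ are mutually independent, then $\bA_1(1,2),\ldots,\bA_d(1,2)$ are mutually independent given $(Y_1,Y_2)$.
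\end{restatable}

Beyond six vertices, each additional vertex controls one more order of dependence between the profiles.

\begin{restatable}{theorem}{thmThree}\label{thm3}
The following hold.
\begin{itemize}
\item If $m\geq6$ and the graphs are $m$-independent, then $h_{ab}=0$ for all $a,b\leq m-2$.
\item If the graphs are conditionally independent and $h_{ab}=0$ for all $a,b\leq m-1$, then they are $m$-independent.
\item The graphs are fully independent if and only if $\Gamma=0$ and $h_{ab}=0$ for all $a,b$.
\end{itemize}
\end{restatable}

For block models, finitely many orders determine all the others.

\begin{restatable}{theorem}{thmFour}\label{thm4}
Suppose that each graph is a block model with at most $K$ communities.
\begin{itemize}
\item If the graphs are $\max(K+1,6)$-independent, then they are fully independent.
\item If all communities have positive probability and both block matrices are nonsingular, then the graphs are fully independent if and only if $\Gamma=0$.
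\end{itemize}
Conversely, for every $K\geq2$ there is a conditionally independent pair with $|\Omega|=K$ that is $K$-independent but not fully independent. Hence for $K\geq5$ the number of vertices needed to force full independence is exactly $K+1$.
\end{restatable}

\section{Sample Method and Consistency}

Theorem~\ref{thm3} shows that the nonnegative quantity
\[
T=\Gamma+\sum_{a,b\geq1}\frac{h_{ab}}{a!\,b!}
\]
is zero if and only if the graphs are fully independent. We now estimate it from the first $n$ vertices.

\subsection{Sample Cycle Covariance and Independence Testing}

\begin{itemize}
\item \textbf{Input}: Adjacency matrices $\bA_1,\bA_2\in\{0,1\}^{n\times n}$ and a number $q$ of permutations.
\item \textbf{Step 1 (Cycle Covariance)}: With $\mathbf{C}=\bA_1\odot\bA_2$ and the Frobenius inner product, compute
\[
\hat\Gamma=\frac{\tr\mathbf{C}^4}{n^4}+\frac{2\|\bA_1^2\odot\bA_2^2\|_F^2}{n^6}-\frac{4\langle\mathbf{C},\bA_1^3\odot\bA_2^3\rangle}{n^6}+\frac{\tr\bA_1^4\,\tr\bA_2^4}{n^8}.
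\]
\item \textbf{Step 2 (Profile Covariances)}: Let $\mathbf{E}_r$ be the entrywise exponential of $\bA_r^2/n$, and let $\mathbf{J}=\mathbf{I}-\mathbf{1}\mathbf{1}^\top/n$. Compute
\[
\hat T=\hat\Gamma+n^{-2}\tr(\mathbf{E}_1\mathbf{J}\mathbf{E}_2\mathbf{J}).
\]
\item \textbf{Step 3 (Testing Full Independence)}: Draw independent uniform permutations $\sigma_1,\ldots,\sigma_q$ of $[n]$. Let $\hat T_\sigma$ be the statistic with $\bA_2(i,j)$ replaced by $\bA_2(\sigma(i),\sigma(j))$, and set
\[
\mathrm{pval}=\frac{1+\#\{s:\hat T_{\sigma_s}\geq\hat T\}}{q+1}.
\]
\item \textbf{Output}: $\hat\Gamma$, $\hat T$, $\mathrm{pval}$.
\end{itemize}

\subsubsection*{Interpretation}
The null hypothesis is full independence. A positive $\Gamma$ can come from shared labels alone, so a rejection is not evidence against conditional independence.

\subsubsection*{Computational Complexity}
Each evaluation of $\hat T$ takes a fixed number of matrix products, and thus $O(n^3)$ operations.

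\subsection{Consistency of Sample Estimator}

In the next two theorems, $c_0=323$.

\begin{restatable}{theorem}{thmFive}\label{thm5}
We have $\hat T\geq\hat\Gamma\geq0$. For every $n$ and every $x>0$,
\[
\Prob\big(|\hat T-T|\geq c_0/n+x\big)\leq2\exp(-2nx^2/c_0^2),
\]
and the same bound holds for $|\hat\Gamma-\Gamma|$.
\end{restatable}

\subsection{Validity and Power}

\begin{restatable}{theorem}{thmSix}\label{thm6}
Let $0<\alpha<1$. If the graphs are fully independent, then $\Prob(\mathrm{pval}\leq\alpha)\leq\alpha$ for all $n$ and $q$. Otherwise $T>0$, and if $\alpha(q+1)\geq1$ and $n\geq4c_0/T$, then
\[
\Prob(\mathrm{pval}>\alpha)\leq2\exp\Big(-\frac{nT^2}{8c_0^2}\Big)+\frac{4c_0}{\alpha nT}.
\]
\end{restatable}

The power therefore tends to one for every fixed dependent pair, with no rank, smoothness or definiteness condition. We make no claim of rate optimality, and none for graphs that become sparse as $n$ grows.

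\section{Examples}\label{secEx}

The sharpness claims rest on three examples. All of them are evaluated exactly, and we report no simulations.

\subsection{Zero Graph Correlation with Nonzero Community Correlations}\label{secTwo}

Take two equally likely communities, $B_1=B_2=1/2$, and $\Sigma_{12}(k,l)=\delta(-1)^{k+l}$ with $0<\delta\leq1/4$. Then $\rho=0$ and $\rho^{\max}=4\delta$. The first density in \eqref{eqGamma2} is $2^{-8}+\delta^4$ and the other three are $2^{-8}$, so $\Gamma=\delta^4$. The exponent in Theorem~\ref{thm1} therefore cannot be increased.

\subsection{Edge Correlation Hidden from Five Vertices}\label{secFive}

The label is $y=(z,\xi_1,\zeta_1,\xi_2,\zeta_2)$, with independent coordinates. The last four are uniform signs. The first equals $0$ with probability $1/2$, and each of $1,\ldots,6$ with probability $1/12$. There are $7\cdot16=112$ labels.

Let $P=\mathrm{diag}(1,1,1,1,0,0)$, and let $R$ be the $6\times6$ matrix with ones at $(1,1),(6,6),(2,5),(5,2)$ and zeros elsewhere. Extend both by zero when an index is $0$. Put $\omega_r(y,y')=\xi_r\xi_r'\,1(\zeta_r\neq\zeta_r')$, and
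\[
W_1=1(zz'\neq0)\,\omega_1,\qquad W_2=6P(z,z')\,\omega_2,\qquad W_{12}=3R(z,z')\,\omega_1\omega_2.
\]
Given the labels $y,y'$ of $i,j$, the signs $X_r(i,j)=2\bA_r(i,j)-1$ take the values $(x_1,x_2)$ with probability
\[
\tfrac14\big(1+\epsilon x_1W_1+\epsilon x_2W_2+\epsilon^2x_1x_2W_{12}\big),\qquad\epsilon=1/10.
\]
These numbers are positive and sum to one. The community covariance is $\epsilon^2(3R-6P)(z,z')\,\omega_1\omega_2/4$, which is not identically zero. The proof of Theorem~\ref{thm2} shows that the pair is $5$-independent.

\subsection{Shared Communities Hidden from $K$ Vertices}\label{secK}

Let $Y\sim\mathrm{Binomial}(K-1,1/2)$, and set
\[
B_1(k,l)=\frac{k+l+1}{2K},\qquad B_2(k,l)=\frac{2+(-1)^{k+l}}{4},\qquad B_{12}=B_1\odot B_2.
\]
In the first graph, the $K$ communities have different expected degrees. The second graph has two communities, given by the parity of $Y$, so the communities of the first graph determine those of the second. The proof of Theorem~\ref{thm4} shows that the pair is nevertheless $K$-independent. In particular, no fixed number of vertices forces full independence for all block models.

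\section{Conclusion}

In the latent label model, the two sources of dependence between graphs appear at different scales. A nonzero community correlation always produces dependence on six vertices. Dependence between the communities of two $K$-block graphs can stay invisible until $K+1$ vertices are examined.

Some questions remain. For $2\leq K\leq4$, Theorem~\ref{thm4} only places the exact number between $K+1$ and $6$. We have not determined the best dependence on $\pi_*$ in Theorem~\ref{thm1}. It would also be useful to find a normalization of $\hat\Gamma$ for sparse graphs, and the analogue of six for hypergraphs.

\begin{thebibliography}{99}
\bibitem[Aldous(1981)]{Aldous} Aldous, D. (1981). Representations for partially exchangeable arrays of random variables. \emph{J. Multivariate Anal.} 11, 581--598.
\bibitem[Chung et~al.(1989)]{CGW} Chung, F., Graham, R., Wilson, R. (1989). Quasi-random graphs. \emph{Combinatorica} 9, 345--362.
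\bibitem[Coregliano and Razborov(2020)]{CR} Coregliano, L., Razborov, A. (2020). Natural quasirandomness properties. arXiv:2012.11773.
\bibitem[Gretton et~al.(2005)]{Gretton} Gretton, A., Bousquet, O., Smola, A., Sch\"olkopf, B. (2005). Measuring statistical dependence with Hilbert--Schmidt norms. In \emph{Algorithmic Learning Theory}, 63--77.
\bibitem[Grzesik et~al.(2023)]{GKP} Grzesik, A., Kr\'al', D., Pikhurko, O. (2023). Forcing generalized quasirandom graphs efficiently. arXiv:2303.04041.
\bibitem[Hoover(1979)]{Hoover} Hoover, D. (1979). Relations on probability spaces and arrays of random variables. Preprint, Institute for Advanced Study.
\bibitem[Kr\'al' and Pikhurko(2013)]{KP} Kr\'al', D., Pikhurko, O. (2013). Quasirandom permutations are characterized by 4-point densities. \emph{Geom. Funct. Anal.} 23, 570--579.
\bibitem[Lee et~al.(2019)]{Lee} Lee, Y., Shen, C., Priebe, C., Vogelstein, J. (2019). Network dependence testing via diffusion maps and distance-based correlations. \emph{Biometrika} 106, 857--873.
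\bibitem[Lov\'asz(2012)]{Lovasz} Lov\'asz, L. (2012). \emph{Large Networks and Graph Limits}. American Mathematical Society.
\bibitem[Lov\'asz and S\'os(2008)]{LS} Lov\'asz, L., S\'os, V. (2008). Generalized quasirandom graphs. \emph{J. Combin. Theory Ser. B} 98, 146--163.
\bibitem[McDiarmid(1989)]{McD} McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188.
\bibitem[Razborov(2007)]{Razborov} Razborov, A. (2007). Flag algebras. \emph{J. Symbolic Logic} 72, 1239--1282.
\bibitem[Sawaya and Olhede(2026)]{SO} Sawaya, K., Olhede, S. (2026). Dependencies in multiplex networks: a motif count approach. arXiv:2603.26225.
\bibitem[Shen et~al.(2019)]{SAXV} Shen, C., Arroyo, J., Xiong, J., Vogelstein, J. (2019). Community correlations and testing independence between binary graphs. arXiv:1906.03661.
\bibitem[Song et~al.(2023)]{SPT} Song, Y., Priebe, C., Tang, M. (2023). Independence testing for inhomogeneous random graphs. arXiv:2304.09132.
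\bibitem[Wen and Szab\'o(2026)]{WS} Wen, X., Szab\'o, Z. (2026). Joint independence testing for latent position random graphs. arXiv:2610.34544.
\bibitem[Yanagimoto(1970)]{Yanagimoto} Yanagimoto, T. (1970). On measures of association and a related problem. \emph{Ann. Inst. Statist. Math.} 22, 57--63.
\end{thebibliography}

\clearpage
\begin{center}{\large\bf APPENDIX}\end{center}

\section*{Preliminaries}

We identify kernels with their integral operators on real $L^2(\pi)$. Products and powers of operators are compositions, and $\|\cdot\|$ is the Hilbert--Schmidt norm.

Let $f_i$ be orthonormal eigenfunctions of $B_1$ for its nonzero eigenvalues $\lambda_i$, and define $g_j,\mu_j$ likewise for $B_2$. These functions are bounded, since $f_i=B_1f_i/\lambda_i$ and $g_j=B_2g_j/\mu_j$. Let $\mathcal R_r$ be the set of bounded functions in the closure of the range of $B_r$.

For almost every $u$, the row $B_r(\cdot,u)$ is orthogonal to a countable dense subset of $\ker B_r$. Hence $B_r(\cdot,u)\in\mathcal R_r$ for almost every $u$.

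\begin{lemma}\label{lem1}
For $a,b\geq1$, the following are equivalent:
\begin{enumerate}
\item[(i)] $h_{ab}=0$;
\item[(ii)] every product of $a$ of the $f_i$ is uncorrelated with every product of $b$ of the $g_j$;
\item[(iii)] every product of $a$ elements of $\mathcal R_1$ is uncorrelated with every product of $b$ elements of $\mathcal R_2$.
\end{enumerate}
Repeated factors are allowed, and all functions are evaluated at $Y$.
\end{lemma}

\begin{proof}
Under (i), the covariance in the definition of $h_{ab}$ vanishes for almost every $(u,v)$. Integrating it against eigenfunctions in each variable and dividing by the eigenvalues gives (ii).

The covariance of two products is linear and $L^2$-continuous in each factor when the other factors are bounded. The $f_i$ span a dense subspace of $\mathcal R_1$, and the $g_j$ span a dense subspace of $\mathcal R_2$. Replacing one factor at a time, we see that (ii) gives (iii).

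Finally, (iii) gives (i), because almost every row of $B_r$ lies in $\mathcal R_r$.
\end{proof}

Let $Y_1',Y_2',\ldots$ be an independent copy of the labels. For $S\subseteq[m]$, put $Y_i^S=Y_i$ if $i\in S$, and $Y_i^S=Y_i'$ otherwise. For edge sets $F,G$ on $[m]$, define
\[
t_S(F,G)=E\prod_{ij\in F}B_1(Y_i,Y_j)\prod_{ij\in G}B_2(Y_i^S,Y_j^S).
\]
Then $t_\emptyset(F,G)=t(F,\emptyset)\,t(\emptyset,G)$. Under conditional independence, $t_{[m]}(F,G)=t(F,G)$.

\begin{lemma}\label{lem2}
Suppose that $i\in S$ has degree $a$ in $F$ and degree $b$ in $G$, and that $h_{ab}=0$. Then $t_S(F,G)=t_{S\setminus\{i\}}(F,G)$.
\end{lemma}

\begin{proof}
The claim is immediate if $a=0$ or $b=0$. Otherwise, condition on all labels except $Y_i$ and $Y_i'$. The factors that involve vertex $i$ are $a$ rows of $B_1$ and $b$ rows of $B_2$, which almost surely lie in $\mathcal R_1$ and $\mathcal R_2$. By Lemma~\ref{lem1}(iii), their expected product is unchanged when the rows of $B_2$ are evaluated at $Y_i'$ in place of $Y_i$.
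\end{proof}

Lastly, let $c_r(y,y')=\int B_r(y,u)B_r(y',u)\,d\pi(u)$ be the kernel of $B_r^2$. Expanding the square in the definition of $h_{ab}$ gives
\begin{equation}\label{eqh}
h_{ab}=I_{ab}-2I'_{ab}+I''_{ab},
\end{equation}
where
\begin{align*}
I_{ab}&=E\big[c_1(Y_1,Y_2)^a\,c_2(Y_1,Y_2)^b\big],\\
I'_{ab}&=E\big[c_1(Y_1,Y_2)^a\,c_2(Y_1,Y_3)^b\big],\\
I''_{ab}&=E\big[c_1(Y_1,Y_2)^a\,c_2(Y_3,Y_4)^b\big].
\end{align*}

\section*{Theorem Proofs}

\thmOne*
\begin{proof}
(1) \emph{Sum of squares.} Put $C=B_{12}$ and $M=B_1\odot B_2$. Let $L=B_1\otimes B_2$ act on $L^2(\pi\otimes\pi)$, and let $N:L^2(\pi\otimes\pi)\to L^2(\pi)$ have kernel
\[
N(y;u,v)=B_1(y,u)B_2(y,v).
\]
These operators are Hilbert--Schmidt, and $C,M,L$ are self-adjoint. Multiplying kernels gives
\[
NN^*=B_1^2\odot B_2^2,\qquad NLN^*=B_1^3\odot B_2^3.
\]
Conditioning on the labels, the four densities in \eqref{eqGamma2} are
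\begin{align*}
t(1234,1234)&=\tr C^4, & t(1234,1536)&=\|NN^*\|^2=\|N^*N\|^2,\\
t(1234,1256)&=\tr(CNLN^*), & t(1234,5678)&=\tr B_1^4\,\tr B_2^4=\tr L^4.
\end{align*}
On the other hand,
\begin{align*}
\|C^2-NN^*\|^2&=\tr C^4+\|NN^*\|^2-2\|CN\|^2,\\
\|L^2-N^*N\|^2&=\tr L^4+\|N^*N\|^2-2\|NL\|^2,\\
2\|CN-NL\|^2&=2\|CN\|^2+2\|NL\|^2-4\tr(CNLN^*).
\end{align*}
Adding the three lines yields
\begin{equation}\label{eqSOS}
\Gamma=\|C^2-NN^*\|^2+\|L^2-N^*N\|^2+2\|CN-NL\|^2\geq0.
\end{equation}

(2) \emph{Equality.} Since $N(f\otimes g)=(B_1f)(B_2g)$, we have
\[
L(f_i\otimes g_j)=\lambda_i\mu_j\,f_i\otimes g_j,\qquad N(f_i\otimes g_j)=\lambda_i\mu_j\,f_ig_j,
\]
and both operators vanish on the orthogonal complement of these tensors. Hence $N^*N=L^2$ if and only if the pointwise products $f_ig_j$ are orthonormal. Orthonormality says that
\[
E[f_if_{i'}g_jg_{j'}]=E[f_if_{i'}]\,E[g_jg_{j'}]\quad\text{for all }i,i',j,j'.
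\]
By Lemma~\ref{lem1}, this is equivalent to $h_{22}=0$. So $\Gamma=0$ implies $h_{22}=0$. It remains to show that, when $h_{22}=0$, we have $\Gamma=0$ if and only if $C=M$.

Assume that $h_{22}=0$. By orthonormality, the series
\[
\sum_{i,j}\lambda_i\mu_j\,(f_ig_j)\otimes(f_ig_j)
\]
converges in $L^2(\pi\otimes\pi)$. Its partial sum over $i,j\leq s$ is the pointwise product of the partial spectral expansions of $B_1$ and $B_2$, and that product tends to $M$ in $L^1$. The series is therefore a spectral expansion of $M$. It follows that $M^2=NN^*$ and $MN=NL$. Thus $C=M$ implies $\Gamma=0$.

Conversely, let $\Gamma=0$. From $CN=NL$ we get $C(f_ig_j)=\lambda_i\mu_j\,f_ig_j$. If $w$ is orthogonal to every $f_ig_j$, then $N^*w=0$. Hence $\langle Cw,Cw\rangle=\langle w,NN^*w\rangle=0$. So $C$ and $M$ agree on the $f_ig_j$ and on their orthogonal complement, and $C=M$.

(3) \emph{The bound for finite $\Omega$.} Let $e_1,e_2,e_3$ be the three norms in \eqref{eqSOS}, so that $\Gamma=e_1^2+e_2^2+2e_3^2$. Let $\Delta:L^2(\pi\otimes\pi)\to L^2(\pi)$ be restriction to the diagonal. Its operator norm is $\beta=\pi_*^{-1/2}\geq1$. We have $N=\Delta L$ and $M=\Delta N^*=N\Delta^*$, and so
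\[
MN-NL=\Delta(N^*N-L^2).
\]
Put $D=C-M$, the operator with kernel $\Sigma_{12}$. Then $\|DN\|\leq e_3+\beta e_2$, and the Cauchy--Schwarz inequality gives
\[
\|DN\|^2\leq\tfrac32\beta^2(e_2^2+2e_3^2).
\]
Next, $\|DM\|=\|DN\Delta^*\|\leq\beta\|DN\|$, and
\[
\|DC\|^2=\|DN\|^2+\tr\big(D^2(C^2-NN^*)\big)\leq\|DN\|^2+e_1\|D^2\|.
\]
Since $D^2=DC-DM$,
\[
\|D^2\|^2\leq4\beta^2\|DN\|^2+2e_1\|D^2\|\leq6\beta^4(e_2^2+2e_3^2)+2e_1^2+\tfrac12\|D^2\|^2.
\]
Therefore $\tr D^4=\|D^2\|^2\leq12\beta^4\Gamma$. The entries of $D$ in the orthonormal basis of normalized community indicators are $\sqrt{\pi_k\pi_l}\,\Sigma_{12}(k,l)$. Each is bounded in absolute value by the operator norm of $D$, and hence by $(\tr D^4)^{1/4}$.
\end{proof}

\thmTwo*
\begin{proof}
Under $6$-independence the covariance \eqref{eqGamma} is zero, and Theorem~\ref{thm1} gives the first claim.

For the second claim, take the pair of Section~\ref{secFive}. Products of the signs $X_r(i,j)$ span all functions of an induced subgraph. It is therefore enough to show that $\prod_FX_1$ and $\prod_GX_2$ are uncorrelated for all nonempty edge sets $F,G$ on $[5]$. The coordinates of the labels are independent, so
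\[
E\prod_FX_1\prod_GX_2=\epsilon^{|F|+|G|}\,s(F)\,s(G)\,w(F,G),
\]
where
\begin{align*}
s(F)&=E\prod_{ij\in F}\omega_1(Y_i,Y_j),\\
w(F,G)&=E\prod_{ij\in F\cap G}3R(z_i,z_j)\prod_{ij\in F\setminus G}1(z_iz_j\neq0)\prod_{ij\in G\setminus F}6P(z_i,z_j).
\end{align*}
This formula also holds when $F$ or $G$ is empty.

Averaging over the $\xi$ coordinates shows that $s(F)=0$ unless all degrees of $F$ are even. The $\zeta$ coordinates give $s(F)=0$ unless $F$ is bipartite. A bipartite graph on five vertices with even degrees is an edge-disjoint union of four-cycles, and it has at most six edges. So it is empty or a single four-cycle. It remains to check that $w(F,G)=w(F,\emptyset)\,w(\emptyset,G)$ when $F$ and $G$ are four-cycles on $[5]$.

Let $v$ be the number of vertices covered by $F\cup G$, and let $e=|F\cap G|$. The product defining $w$ vanishes unless $z_i\neq0$ at all $v$ vertices. This event has probability $2^{-v}$, and given it the $z_i$ are independent and uniform on $[6]$. Hence
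\[
w(F,G)=2^{-v-e}\tr(M_1M_2M_3M_4),
\]
where $M_k=R$ if the $k$th edge around $G$ belongs to $F$, and $M_k=P$ otherwise. In the same way, $w(F,\emptyset)=2^{-4}$ and $w(\emptyset,G)=2^{-4}\tr P^4=2^{-2}$.

Two four-cycles on the same four vertices either coincide or share two opposite edges. Otherwise they have exactly three common vertices, and each contains two of the three pairs among those vertices. They then share two adjacent edges or one edge. Using $R^2=\mathrm{diag}(1,1,0,0,1,1)$ and $PRP=\mathrm{diag}(1,0,0,0,0,0)$, the four cases are as follows.
\begin{center}
\begin{tabular}{lcclc}
Shared edges & $v$ & $e$ & Trace & $w(F,G)$\\\hline
all four & 4 & 4 & $\tr R^4=4$ & $2^{-6}$\\
two opposite & 4 & 2 & $\tr RPRP=1$ & $2^{-6}$\\
two adjacent & 5 & 2 & $\tr R^2P^2=2$ & $2^{-6}$\\
one & 5 & 1 & $\tr RP^3=1$ & $2^{-6}$
\end{tabular}
\end{center}
In every case $w(F,G)=2^{-4}\cdot2^{-2}$, as required.
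\end{proof}

\corOne*
\begin{proof}
Fix rationals $x_1,\ldots,x_d$ and an index $2\leq r\leq d$. The binary graphs with edge indicators
\[
\prod_{s<r}1(\bA_s(i,j)\leq x_s)\qquad\text{and}\qquad1(\bA_r(i,j)\leq x_r)
\]
follow the latent label model and are $6$-independent. By Theorem~\ref{thm2}, they are conditionally independent. Induction on $r$ shows that the conditional distribution function of $(\bA_r(1,2))_{r\leq d}$ factorizes at $(x_1,\ldots,x_d)$ almost surely. There are only countably many rational points, and the claim follows.
\end{proof}

\thmThree*
\begin{proof}
(1) Since $\Gamma=0$, Theorem~\ref{thm1} gives conditional independence and $h_{22}=0$. Thus $m$-independence says that $t_{[m]}(F,G)=t_\emptyset(F,G)$ for all $F,G$ on $[m]$.

Fix $1\leq a,b\leq m-2$, and choose three complete bipartite graphs on $[m]$:
\begin{itemize}
\item $F$ joins $\{1,2\}$ to $a$ other vertices;
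\item $G$ joins $\{1,2\}$ to $b$ other vertices;
\item $G'$ joins $\{1,3\}$ to $b$ other vertices, which are $4$ and $5$ if $b=2$.
\end{itemize}
Integrating out the other vertices gives
\[
t_{\{1,2\}}(F,G)=I_{ab},\qquad t_{\{1\}}(F,G')=I'_{ab},\qquad t_\emptyset(F,G)=t_\emptyset(F,G')=I''_{ab}.
\]

In the pair $(F,G)$, every vertex outside $\{1,2\}$ has both degrees in $\{0,2\}$. Lemma~\ref{lem2} removes these vertices from $S=[m]$, so $I_{ab}=I''_{ab}$. By \eqref{eqh}, we get $h_{ab}=0$ as soon as Lemma~\ref{lem2} also removes every vertex except $1$ in the pair $(F,G')$, since then $I'_{ab}=I''_{ab}$.

In $(F,G')$, vertex $2$ has degrees $(a,0)$ or $(a,2)$, and vertex $3$ has degrees $(0,b)$ or $(2,b)$. The vertices $4,\ldots,m$ have both degrees in $\{0,2\}$.

First let $b=2$. Then vertex $2$ has degrees $(a,0)$, and only $h_{22}=0$ is needed. This proves $h_{a2}=0$ for all $a\leq m-2$. Exchanging the two graphs proves $h_{2b}=0$ for all $b\leq m-2$. These identities allow vertices $2$ and $3$ to be removed for general $a,b\leq m-2$, and so $h_{ab}=0$.

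(2) All degrees in a graph on $[m]$ are at most $m-1$. Applying Lemma~\ref{lem2} to each vertex gives $t(F,G)=t_{[m]}(F,G)=t_\emptyset(F,G)$.

(3) Full independence gives $\Gamma=0$, and part (1) gives $h_{ab}=0$ for all $a,b$. The converse follows from Theorem~\ref{thm1} and part (2).
\end{proof}

\thmFour*
\begin{proof}
(1) By Theorems~\ref{thm2} and~\ref{thm3}, the graphs are conditionally independent and $h_{ab}=0$ for $a,b\leq K-1$.

In each graph, discard null communities and merge communities whose rows agree in $L^2(\pi)$. Every element of $\mathcal R_r$ is then a function of the community $\kappa_r(Y)$. The finitely many rows of $B_1$ are distinct, so some $w\in L^2(\pi)$ has distinct inner products with them. Hence $f=B_1w\in\mathcal R_1$ takes distinct values on distinct communities. By interpolation, every function of $\kappa_1(Y)$ is a polynomial in $f$ of degree at most $K-1$. Choose $g\in\mathcal R_2$ in the same way.

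Lemma~\ref{lem1} gives $\Cov(f^a,g^b)=0$ for $a,b\leq K-1$. Therefore $\kappa_1(Y)$ and $\kappa_2(Y)$ are independent, and all $h_{ab}$ vanish. Theorem~\ref{thm3} gives full independence.

(2) With nonsingular block matrices, $\mathcal R_r$ consists of all functions of $\kappa_r(Y)$, including the constant $1$. If $\Gamma=0$, then $h_{22}=0$. Lemma~\ref{lem1} gives $\Cov(f\cdot1,g\cdot1)=0$ for all $f\in\mathcal R_1$ and $g\in\mathcal R_2$. So the communities are independent, and Theorem~\ref{thm3} applies again. The converse is immediate from \eqref{eqGamma}.

(3) Take the pair of Section~\ref{secK}, and write $\chi_i=(-1)^{Y_i}$. The formula for finite differences of a monomial gives
\begin{equation}\label{eqDiff}
E\big[(-1)^YY^d\big]=2^{1-K}\sum_{k=0}^{K-1}\binom{K-1}{k}(-1)^kk^d=
\begin{cases}0,&0\leq d\leq K-2,\\ (-1)^{K-1}\,2^{1-K}(K-1)!,&d=K-1.\end{cases}
\end{equation}

Let $F,G$ be edge sets on $[K]$. The product $\prod_GB_2$ is a linear combination of the terms $\chi_S=\prod_{i\in S}\chi_i$ with $|S|$ even. The product $\prod_FB_1$ is a polynomial in $Y_1,\ldots,Y_K$, and each of its monomials takes $Y_i$, $Y_j$ or $1$ from each edge $ij$. The exponent of $Y_i$ is at most $K-1$, with equality only if $Y_i$ is taken from all $K-1$ pairs containing $i$. This cannot happen for two vertices $i$ and $j$, because both would need the edge $ij$.

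Consequently, in each monomial, every nonempty even set $S$ contains a vertex with exponent at most $K-2$. By \eqref{eqDiff}, $E[\chi_S\prod_FB_1]=0$. Only the constant term of $\prod_GB_2$ contributes to $t(F,G)$, and taking $F=\emptyset$ shows that this term is $t(\emptyset,G)$. So $t(F,G)=t(F,\emptyset)\,t(\emptyset,G)$, and the pair is $K$-independent.

Finally, the range of $B_1$ is spanned by $1$ and $Y$, and the range of $B_2$ contains $(-1)^Y$. By \eqref{eqDiff}, $\Cov(Y^{K-1},(-1)^Y)\neq0$. Lemma~\ref{lem1} gives $h_{K-1,1}>0$, so by Theorem~\ref{thm3} the graphs are not fully independent.
\end{proof}

\thmFive*
\begin{proof}
The statistics $\hat\Gamma$ and $\hat T$ are the population quantities of the model in which $\Omega=[n]$, $\pi$ is uniform, and $(B_1,B_2,B_{12})=(\bA_1,\bA_2,\mathbf C)$. For $\hat T$, this follows by expanding the exponentials and using \eqref{eqh}. Theorem~\ref{thm1} and $h_{ab}\geq0$ give $\hat T\geq\hat\Gamma\geq0$.

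The terms $I_{ab},I'_{ab},I''_{ab}$ are densities $t(F,G)$ of two complete bipartite graphs, with sides of sizes $(2,a)$ and $(2,b)$. The two graphs share two, one or none of the vertices in their first sides, and no other vertices. Together with \eqref{eqGamma2}, this gives
\[
T=\sum_jw_j\,t(F_j,G_j),\qquad\hat T=\sum_jw_j\,\hat t(F_j,G_j),
\]
with fixed weights $w_j$. Here $F_j\cup G_j$ has $v_j\geq4$ vertices, and $\hat t(F_j,G_j)$ is the average of $\bA_1[\iota F_j]\,\bA_2[\iota G_j]$ over all maps $\iota$ from these vertices to $[n]$. Direct summation gives
\[
\sum_j|w_j|\binom{v_j}{2}=124+\sum_{a,b\geq1}\frac{2(a+b)^2+10(a+b)+13}{a!\,b!}=124+28e(e-1)+4e^2+13(e-1)^2<c_0.
\]
A uniform map $\iota$ fails to be injective with probability at most $\binom{v_j}{2}/n$. Each injective term has mean $t(F_j,G_j)$, and all terms lie in $[0,1]$. Hence $|E\hat T-T|\leq c_0/n$.

Generate the graphs from the independent blocks $Z_i=(Y_i,(U_{ij})_{j<i})$, where the $U_{ij}$ are independent uniform variables. Changing $Z_i$ alters only edges at vertex $i$. It therefore changes $\hat t(F_j,G_j)$ by at most $v_j/n$, and $\hat T$ by at most $c_0/n$. The inequality of \citet{McD} states that a function of $n$ independent variables, with differences bounded by $c$ in each variable, deviates from its mean by at least $x$ with probability at most $2\exp(-2x^2/(nc^2))$. Taking $c=c_0/n$ proves the bound for $\hat T$. Keeping only the four cycle terms proves it for $\hat\Gamma$.
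\end{proof}

\thmSix*
\begin{proof}
Under full independence, $\bA_2$ is exchangeable and independent of $\bA_1$. Relabelling $\bA_2$ by an independent uniform permutation therefore leaves the joint law unchanged. It follows that $\hat T,\hat T_{\sigma_1},\ldots,\hat T_{\sigma_q}$ are exchangeable, which gives validity.

Otherwise $T>0$ by Theorem~\ref{thm3}. Fix the two observed graphs. Let $u_r(F)$ be the average of $\bA_r[\iota F]$ over injective maps $\iota$, or zero if there are none. This number depends only on the isomorphism type of $F$. For a uniform permutation $\sigma$ and any injective $\iota$, the map $\sigma\circ\iota$ is a uniform injection. Hence
\[
\big|E_\sigma\hat t_\sigma(F_j,G_j)-u_1(F_j)\,u_2(G_j)\big|\leq\binom{v_j}{2}\Big/n.
\]
The four cycle terms have the same isomorphism types, and their weights sum to $1+2-4+1=0$. For each $(a,b)$, the three terms in \eqref{eqh} also have the same types and weights that sum to zero. The products $u_1u_2$ thus cancel, and $E_\sigma\hat T_\sigma\leq c_0/n$. Since $\hat T_\sigma\geq0$, Markov's inequality gives
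\[
\Prob_\sigma(\hat T_\sigma\geq T/2)\leq\frac{2c_0}{nT}.
\]

If $\mathrm{pval}>\alpha$ and $\hat T\geq T/2$, then at least $\lfloor\alpha(q+1)\rfloor\geq\alpha(q+1)/2$ of the permuted statistics are at least $T/2$. By Markov's inequality again, this has probability at most $4c_0/(\alpha nT)$. For $n\geq4c_0/T$, Theorem~\ref{thm5} with $x=T/4$ gives
\[
\Prob(\hat T<T/2)\leq2\exp\Big(-\frac{nT^2}{8c_0^2}\Big).
\]
Adding the two bounds completes the proof.
\end{proof}

\end{document}
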